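# Ruin by Personalization: a Sharp Long-Horizon Threshold for Mean-Variance Robo-Advising at Zero Interest

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robo-advising model of Capponi, Ólafsson and Zariphopoulou, a client who interacts with her advisor in every period has zero regret. We show that such a client can lose essentially all of her wealth because of the interaction. We assume a zero interest rate, unrestricted short sales, and preferences independent of the market. If the client's risk aversion may drop once, by at least $1/(4e)$, at an exponential time of suitable rate, then $N$ equally spaced interactions leave her an expected terminal wealth of order $1/N$. Without updates, her long-horizon expected wealth is at least $e$ times her deposit. For risk aversions of at least one and a squared per-period Sharpe ratio of at most $1/5$, we find the exact threshold on the drop, and the constant $1/(4e)$ is optimal. The examples come from a limit theorem: when preferences change rarely over a long horizon, expected wealth converges to the solution of a Riccati system reflected at zero.

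## 1 Introduction

A robo-advisor turns a client's answers to a questionnaire into a portfolio. Those answers age, so it seems prudent to ask again and to plan for the possibility that they will change. Capponi et al. [2019] made this idea precise. Their robo-advisor follows the equilibrium strategy of a multi-period mean-variance problem, in which the risk aversion is refreshed at each interaction.

They measure the cost of stale information by a regret, which vanishes if the client reports in every period. Their bounds on this regret rest on a perturbation estimate. If an interaction changes the reported level with probability $\varepsilon$, then the allocation is within $O(\varepsilon)$ of the allocation for a client whose level never changes. The horizon is fixed in this estimate. We ask how far the estimate extends when the horizon grows, and whether a small regret protects the client's wealth.

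We work with a zero interest rate, no portfolio constraints, and risk aversion independent of returns. In this setting a long horizon is harmless by itself. A client with constant risk aversion always holds a long position, and her expected gross return increases with the horizon to a limit of at least $e$. The losses described below are therefore due to personalization.

Our first result describes the equilibrium when the horizon is long, each interaction is unlikely to bring news, and the expected number of revisions stays bounded. Expected terminal wealth converges to the solution of a system of Riccati equations, one for each risk aversion level, reflected at zero. If a component stays positive, the $O(\varepsilon)$ estimate holds for that level uniformly in the horizon. If a component is held at zero by a strictly negative drift, the robo-advisor takes a short position of order one, and the first two moments of terminal wealth are of order $\varepsilon$.

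Our main result shows that one revision can be enough. Suppose that risk aversion may fall once, from $\gamma_H$ to $\gamma_L$. Write $a_L\ge e$ for the long-horizon expected gross return at the constant level $\gamma_L$. The outcome depends on

$$\Theta:=4a_L\,\frac{\gamma_H}{\gamma_L}\,(\gamma_H-\gamma_L).$$

If $\Theta>1$ and the revision comes at an exponential time whose rate exceeds an explicit critical value, then $N$ equally spaced interactions reduce expected wealth to order $1/N$. Suppose instead that $\Theta\le1$, that $\gamma_L\geq 1$, and that the squared per-period Sharpe ratio is at most $1/5$. Then expected wealth is within a fraction $1/(2e\gamma_H)$ of that of the constant client, for every horizon and every law of the revision time. It follows that a drop of $1/(4e)\approx0.092$ always permits ruin, and that no smaller constant does.

The mechanism is as follows. An uncertain revision adds variance to terminal wealth. This variance is proportional to the wealth carried forward, so the robo-advisor reduces it by shorting an asset with a positive premium. The short position widens the gap between the prospects of a client who has revised and one who has not. This adds variance at earlier dates, which calls for more shorting. Below the threshold the feedback dies out. Above it, the feedback can continue until expected wealth is exhausted.

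Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the limit theorem. Section 5 gives the threshold and its consequences for regret. Section 6 treats repeated revisions, and Section 7 concludes. Auxiliary lemmas are in Appendix A, and the proofs are in Appendices B and C.

## 2 Literature Review

We use the model and the equilibrium recursion of Capponi et al. [2019]. The published version, Capponi et al. [2022], adds economic regimes and return-dependent risk aversion. It finds that frequent interaction can be harmful because reports are behaviorally biased. In our examples every report is truthful. Alsabah et al. [2021], Liang et al. [2023], and Wang and Wong [2026] study other forms of interaction.

The equilibrium approach to mean-variance investment is developed in Basak and Chabakauri [2010] and Björk and Murgoci [2014]. Applying the criterion to returns amounts to the wealth-dependent risk aversion of Björk et al. [2014]. The closest negative result known to us is that of Bensoussan et al. [2019]. They show that a short-sale ban can raise the equilibrium value, and that holding only the bond can beat both the constrained and the unconstrained equilibrium. Van Staden et al. [2021] examine the practical consequences of the wealth-dependent formulation. We obtain a stronger failure, the convergence of wealth to zero in $L^2$. It occurs in a market where the constant-preference equilibrium beats the bond, and we locate its onset exactly.

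The non-monotonicity of mean-variance preferences, which underlies the short position, is well known; see Maccheroni et al. [2009] and Cui et al. [2012]. Equilibria with random risk aversion are studied for certainty-equivalent criteria by Desmettre and Steffensen [2023] and De Gennaro Aquino et al. [2025]. Yang et al. [2014] apply two-time-scale methods to mean-variance control with rapidly switching regimes. The reflection problem that we use is due to Skorokhod [1961]. We have not found the reflected limit or the threshold in this literature.

## 3 Model

### 3.1 Interaction Between Client and Robo-Advisor

Let $\Gamma=\{\gamma_1,\dots,\gamma_K\}$ be a set of distinct positive risk aversion levels. We write $\Delta_n\in\Gamma$ for the level most recently reported at date $n$. The first report is made at date zero. After a report of $\gamma_i$, the next interaction takes place $\phi_i\in\mathbb N$ periods later, and yields $\gamma_j$ with probability $P_{ij}$. We set

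$$\varepsilon_i:=1-P_{ii},\qquad \eta:=\max_i\varepsilon_i.$$

We allow any transition matrix $P$. The *Gaussian model* of Capponi et al. [2019] is the case

$$P_{ij}=\mathbb P\big(\gamma_j\text{ is the level nearest to }\gamma_i+\sigma_i\sqrt{\phi_i}\,\xi\big),\qquad \xi\sim\mathcal N(0,1),\tag{3.1}$$

with volatilities $\sigma_i>0$. Their model also has a caution parameter $\theta$, which inflates risk aversion between interactions. We set $\theta=0$. This is no restriction when $\phi\equiv1$.

### 3.2 Market Dynamics

The interest rate is zero. The risky returns $(Z_n)_{n\ge1}$ are i.i.d. and independent of $(\Delta_n)$, with mean $\mu>0$ and variance $\sigma^2\in(0,\infty)$. Let $\kappa:=\mu^2/\sigma^2$. If the proportion $\pi_n\in\mathbb R$ of wealth is held in the risky asset at date $n$, the gross return from $n$ to the horizon $T$ is

$$X_{n,T}:=\prod_{k=n}^{T-1}(1+\pi_kZ_{k+1}).$$

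Initial wealth is one, so terminal wealth is $X_T:=X_{0,T}$.

**Remark 3.1.** With a positive interest rate, the same model results if returns in the criterion below are measured relative to the money market account.

### 3.3 Investment Criterion

At date $n$, the robo-advisor takes its later decisions as given and chooses $\pi_n$ to maximize

$$J_n:=\mathbb E_n[X_{n,T}]-1-\frac{\Delta_n}{2}\operatorname{Var}_n[X_{n,T}].$$

The conditioning is on past returns and reports. In equilibrium, let $a_n:=\mathbb E_n[X_{n,T}]$ and $b_n:=\mathbb E_n[X_{n,T}^2]$. Put $A_n:=\mathbb E_n[a_{n+1}]$, $B_n:=\mathbb E_n[b_{n+1}]$ and $V_n:=B_n-A_n^2$. Then $a_T=b_T=1$, and $x_n:=\mu\pi_n^*$ satisfies

$$x_n=\frac{\kappa}{\Delta_n}\,\frac{A_n-\Delta_nV_n}{B_n+\kappa V_n},\qquad a_n=A_n(1+x_n),\qquad b_n=B_n\Big((1+x_n)^2+\frac{x_n^2}{\kappa}\Big).\tag{3.2}$$

This is Proposition 4.1 of Capponi et al. [2019] at zero interest. It holds for any $\Gamma$-valued process independent of the market. Indeed, by backward induction later allocations depend only on reports. This gives the last two formulas for any choice of $x_n$, and the first formula maximizes the resulting strictly concave quadratic $J_n$.

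Our benchmark is the *constant client*, for whom $\Delta\equiv\gamma$. Her strategy is also the one used for a client who is never asked for an update. With $k$ periods to go, let $\pi^\gamma_k$ be her allocation and $a_k^\gamma$ her expected gross return. Lemma A.3 shows that

$$\pi_k^\gamma>0,\qquad a_k^\gamma\uparrow a^*(\gamma),\qquad e\le a^*(\gamma)\le e^{1+\kappa/(2\gamma)}.\tag{3.3}$$

It also shows that her value $J_0$ tends to $a^*(\gamma)/2-1>0$ as $T\to\infty$.

## 4 Equilibrium Wealth Under Persistent Preferences

Fix $\Gamma$ and the market. We call a sequence of models $(T,\phi,P)$ *persistent*, with rates $q$, if

$$T\to\infty,\qquad\eta\to0,\qquad \frac{T P_{ij}}{\phi_i}\to q_{ij}\in[0,\infty)\quad(i\neq j).$$

The updating rule may vary along the sequence. For $\alpha\in[0,\infty)^K$, define

$$G_{ij}(\alpha):=\Big(2-\frac{\gamma_i}{\gamma_j}\Big)\alpha_j-\alpha_i-\gamma_i(\alpha_i-\alpha_j)^2,\qquad g_i(\alpha):=\sum_{j\ne i}q_{ij}G_{ij}(\alpha).\tag{4.1}$$

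The *reflected Riccati system* is

$$\alpha_i(s)=a^*(\gamma_i)+\int_0^sg_i(\alpha(t))\,dt+\ell_i(s)\ \ge0,\qquad s\geq 0,\tag{4.2}$$

where $\ell_i$ is continuous and nondecreasing, starts at zero, and grows only when $\alpha_i=0$. The reflection map is Lipschitz in the supremum norm and $g$ is locally Lipschitz, so Picard iteration gives a unique local solution. The bound $G_{ij}\le2\alpha_j$ rules out explosion. The solution is Lipschitz on bounded intervals.

**Proposition 4.1.** *Along a persistent sequence with $\Delta_0=\gamma_i$,*

$$\mathbb E[X_T]\to\alpha_i(1),\qquad \operatorname{Var}[X_T]\to\frac{\alpha_i(1)}{\gamma_i},\qquad J_0\to\frac{\alpha_i(1)}2-1.$$

The market enters the limit only through the initial condition. By (3.3), that condition is close to $e$ when the rebalancing period is short.

We say that level $\gamma_i$ is *ruined* if, for some $s_0\in(0,1)$, we have $\alpha_i=0$ and $g_i(\alpha)<0$ on $[s_0,1]$.

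**Proposition 4.2.** *For every persistent sequence there is a constant $C$ such that the following statements hold for all models far enough along it.*

*(a) Suppose that $\alpha_i>0$ on $[0,1]$. Whenever $\Delta_n=\gamma_i$, and whatever the date of the last report,*

$$|\pi_n^*-\pi^{\gamma_i}_{T-n}|\le C\varepsilon_i.\tag{4.3}$$

*(b) Suppose that $\gamma_i$ is ruined and $\Delta_0=\gamma_i$. Then $\mathbb E[X_T]$ and $\mathbb E[X_T^2]$ both lie in $[\varepsilon_i/C,\,C\varepsilon_i]$. Moreover, the allocation just before the first update satisfies $\pi^*_{\phi_i-1}\le-1/C$.*

**Remark 4.3.** The reflection is not imposed by any constraint. At each date, trading raises $2(J_n+1)$ by a nonnegative amount. Away from the terminal date, these gains are negligible unless expected wealth is close to zero. Their sum produces the term $\ell_i$.

## 5 The Cost of a Single Revision

### 5.1 A Sharp Threshold

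Let $\Gamma=\{\gamma_L,\gamma_H\}$ with $\gamma_L<\gamma_H$, and set

$$h:=\frac{\gamma_H}{\gamma_L},\qquad a_L:=a^*(\gamma_L),\qquad a_H:=a^*(\gamma_H),\qquad\Theta:=4\gamma_Ha_L(h-1).$$

A *one-revision client* has $\Delta_n=\gamma_H$ for $n<\nu$ and $\Delta_n=\gamma_L$ for $n\ge\nu$. Here $\nu\in\{1,2,\dots\}\cup\{\infty\}$ is independent of the market. Since $\nu$ is the date at which the revision is reported, its law incorporates the interaction schedule.

The quadratic

$$Q(D):=\gamma_HD^2-D+(h-1)a_L$$

has discriminant $1-\Theta$. If $\Theta>1$, we put $\omega:=\sqrt{\Theta-1}$ and define

$$\Lambda^*:=\int_0^{a_H}\frac{dy}{Q(a_L-y)}=\frac2\omega\Big(\arctan\frac{2\gamma_Ha_L-1}{\omega}-\arctan\frac{2\gamma_H(a_L-a_H)-1}{\omega}\Big).\tag{5.1}$$

**Proposition 5.1.** *Consider a one-revision client.*

*(a) Suppose that $\Theta\le1$, $\gamma_L\ge1$ and $\kappa\le1/5$. Then, for every horizon $T$ and every law of $\nu$,*

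$$\mathbb E[X_T]\ge1,\qquad\Big|\frac{\mathbb E[X_T]}{a_T^{\gamma_L}}-1\Big|\le\frac1{2\gamma_Ha_L}.$$

*(b) Suppose that $\Theta>1$, and fix $\Lambda>0$. Let $T=N\phi$, let the revision occur at an exponential time with mean $T/\Lambda$, and let it be reported at the next multiple of $\phi$. If $\Lambda>\Lambda^*$, there is a constant $C$ such that, for all $N\ge C$ and all $\phi\ge1$,*

$$\frac1{CN}\le\mathbb E[X_T]\le\frac CN,\qquad \frac1{CN}\le\mathbb E[X_T^2]\le\frac CN.$$

*If $\Lambda<\Lambda^*$, then $\mathbb E[X_T]$ converges as $N\to\infty$ to the number $\bar\alpha>0$ determined by $\int_{\bar\alpha}^{a_H}dy/Q(a_L-y)=\Lambda$.*

When $\Lambda>\Lambda^*$, the client's value tends to $-1$, which is the value of losing her deposit with certainty. Had she declined all updates, it would tend to a positive number.

**Corollary 5.2.** *If $\gamma_H-\gamma_L\ge1/(4e)$, then Proposition 5.1-(b) applies for every $\kappa>0$. If $0<d<1/(4e)$ and $\kappa\le1/5$, then Proposition 5.1-(a) applies to the levels $\gamma_L$ and $\gamma_L+d$ for all large $\gamma_L$.*

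**Example 1.** Capponi et al. [2019] use an annual Sharpe ratio of $0.4$, so $\kappa\le1/5$ holds even with annual rebalancing. Their levels are at least $0.5$ apart, so every pair of them has $\Theta>1$. With monthly rebalancing, $a_L$ and $a_H$ are within $0.4\%$ of $e$. For $(\gamma_H,\gamma_L)=(3.5,2.5)$, formula (5.1) gives $\Lambda^*\approx0.86$. Ruin thus occurs in the limit once the probability $1-e^{-\Lambda}$ of a revision before the horizon exceeds about $58\%$. For $(5,2)$, the critical probability is about $26\%$.

### 5.2 Implications for Portfolio Regret

In Capponi et al. [2019], the regret at a given date is the expectation of $|\pi-\hat\pi|/|\hat\pi|$. Here $\pi$ is the current allocation, and $\hat\pi$ is the allocation that an immediate report would produce. The report has the law (3.1), with $\phi_i$ replaced by the time since the last interaction. Their Lemma A.2-(d) is the estimate (4.3) at a fixed horizon. Their Proposition 5.2 bounds the regret by the expected relative change in risk aversion, plus $O(\varepsilon_i)$.

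With two levels, (3.1) can produce any $\varepsilon_H,\varepsilon_L\in(0,1/2)$. We can therefore test these estimates within the Gaussian model.

**Proposition 5.3.** *Consider the two-level Gaussian model with $\Delta_0=\gamma_H$ and a fixed constant updating rule $\phi$. Let $T\to\infty$, with volatilities chosen so that $T\varepsilon_H/\phi\to\Lambda\in(0,\infty)$.*

*(a) Suppose that $\Theta>1$ and $T\varepsilon_L\to0$. If $\Lambda<\Lambda^*$, then (4.3) holds for both levels. If $\Lambda>\Lambda^*$, then $\gamma_H$ is ruined, $\mathbb E[X_T^2]=O(1/T)$, and (4.3) fails for $\gamma_H$.*

*(b) Suppose that $\Theta>1$, $\Lambda>\Lambda^*$, $\phi=2$ and $\varepsilon_L=T^{-4}$. Then the regret at date one is at least $T/C$ for a constant $C$ and all large $T$. The expected relative change in risk aversion tends to zero.*

*(c) Suppose that the two volatilities are equal, $h>2$, $\kappa\le\gamma_H$ and $\Lambda>2/(h-2)$. Then $\gamma_H$ is ruined.*

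These statements do not contradict estimates made at a fixed horizon. Part (a) shows that, in this family, the allocation estimate stays uniform up to the horizon $\Lambda^*\phi/\varepsilon_H$ and no further, to leading order. With $\phi=1$, it gives a client whose regret is identically zero and whose wealth tends to zero in $L^2$. Part (b) rules out a horizon-free constant in the regret bound.

## 6 Repeated Revisions

A fine grid of levels protects the client against one downward revision, but not against many. The next result concerns general transition matrices.

**Proposition 6.1.**

*(a) If $K\ge2$ and the rates $q$ are irreducible, there is a constant $C$ such that $\alpha_i(s)\le Ce^{-s/C}$ for all $i$ and $s\geq0$. Thus, for the rates $\Lambda q$, the limiting expected wealth decays exponentially in $\Lambda$.*

*(b) For any three levels $1/e\le\gamma_1<\gamma_2<\gamma_3$, however close, there are rates for which $\gamma_2$ is ruined.*

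## 7 Conclusions and Future Extensions

At zero interest and without constraints, the anticipation of one truthful revision can lead the mean-variance robo-advisor to dissipate the client's wealth. Regret does not detect this loss, because it compares two allocations drawn from the same equilibrium.

Our ruin results are asymptotic, and we do not claim that the effect is large over a retail client's horizon. They also depend on short sales: if $\pi_n\ge0$ is imposed, the recursion for the mean gives $\mathbb E[X_T]\ge1$. They thus support the short-sale bans used in practice. We have not determined the rate of decay at $\Lambda=\Lambda^*$, or the threshold outside the parameter range of Proposition 5.1-(a). A further question is how (4.2) changes when risk aversion responds to market returns.

## A Technical Lemmas

The first lemma describes one step of (3.2), which we call a *trading step*. Its inputs are $\gamma>0$, $A>0$ and $V\ge0$. Put $B:=A^2+V$, define $x,a,b$ by (3.2) with $\Delta_n=\gamma$, and let $v:=b-a^2$. We use the notation

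$$F:=A-\gamma V,\qquad U:=A+F,\qquad\Psi:=F/A,$$

$$f:=a-\gamma v,\qquad u:=a+f,\qquad\psi:=f/a.$$

**Lemma A.1.**

*(a) We have $1+x>0$ and $a^2/b\le A^2/B$.*

*(b) We have $f=FB/(B+\kappa V)$ and $u=U+Fx$. The numbers $x,F,f$ have the same sign.*

*(c) We have $\psi=\Psi-x/(1+x)$ and $ae^\psi\ge Ae^\Psi$. If $0\le x\le2c$, then $ae^{(1+c)\psi}\le Ae^{(1+c)\Psi}$.*

*Proof.* Let $y:=1+x=(B+\kappa A/\gamma)/(B+\kappa V)$. Part (a) is then immediate. The definition of $x$ can be written as $Bx/\kappa=A/\gamma-Vy$. Hence

$$v=Vy^2+Bx^2/\kappa=Vy+Ax/\gamma.$$

It follows that $f=A-\gamma Vy=\gamma Bx/\kappa$, and that $u=A+Ax+F-\gamma Vx=U+Fx$. This proves (b). Dividing the formula for $v$ by $a=Ay$ gives the formula for $\psi$. The two inequalities in (c) follow from $\log y\ge x/y$ for $y>0$, and $\log y\le(1+x/2)x/y$ for $x\ge0$. ∎

**Lemma A.2.** *There are constants $C<\infty$ and $\rho\in(0,1)$, depending only on $\Gamma$ and $\kappa$, with the following property. For every $T$ and every $\Gamma$-valued process independent of the market,*

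$$0<a_n\le C,\qquad \frac1C\le\frac{b_n}{a_n}\le C,$$

*and the same bounds hold for $A_n$ and $B_n/A_n$. Also, $B_n/(B_n+\kappa V_n)\le\rho$ for $n\le T-2$. In every trading step,*

$$|x|\le C,\qquad|x|\le C|F|/A,\qquad|a-A|\le C|F|.\tag{A.1}$$

*Proof.* At date $T-1$ and level $\gamma$, we have $a^2/b=(\gamma+\kappa)^2/((\gamma+\kappa)^2+\kappa)$. Let $w<1$ be the maximum of this ratio over $\Gamma$. If $a_{n+1}^2\le wb_{n+1}$, then $A_n^2\le wB_n$ by Cauchy–Schwarz, and $a_n^2\le wb_n$ by Lemma A.1-(a). We may therefore take $\rho:=1/(1+\kappa(1-w))$.

If $x_n\le0$, then $a_n\le A_n$. If $x_n>0$, then $f_n>0$, so $a_n>\Delta_nv_n\ge\Delta_na_n^2(1/w-1)$. Backward induction now bounds $a_n$.

Next, $B_n/A_n$ is a weighted average of the values of $b_{n+1}/a_{n+1}$, and $b/a=a+v/a$. Lemma A.1 gives

$$\frac BA\le\frac ba\le a+\frac1\gamma\quad\text{if }x\ge0,\qquad\frac1\gamma\le\frac ba\le\frac BA\quad\text{if }x<0.$$

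Backward induction bounds $b_n/a_n$ on both sides. Finally, (A.1) follows from (3.2), since $B\ge A/C$ and $|F|\le A+\gamma B$. ∎

For the constant client, a superscript $\gamma$ and a subscript $k$ denote values with $k$ periods to go.

**Lemma A.3.** *Let $c:=\kappa/(2\gamma)$. The quantities $f_k^\gamma$, $\psi_k^\gamma$ and $\pi_k^\gamma$ are positive and $O(\rho^k)$. The sequence $a_k^\gamma$ increases from $1$ to a limit $a^*(\gamma)$, and*

$$e\le a_k^\gamma e^{\psi_k^\gamma}\le a^*(\gamma)\le a_k^\gamma e^{(1+c)\psi_k^\gamma}\le e^{1+c}.\tag{A.2}$$

*In particular, $u_k^\gamma=a^*(\gamma)+O(\rho^k)$.*

*Proof.* The output of each trading step is the input of the next, and $a_0^\gamma=f_0^\gamma=\psi_0^\gamma=1$. By Lemmas A.1-(b) and A.2, $0<f_k^\gamma\le\rho^{k-1}$. Hence $x>0$ at every step, $a_k^\gamma$ increases to a finite limit, and the first assertions follow. Moreover, $x\le\kappa/(\gamma A)\le2c$. By Lemma A.1-(c), the second term in (A.2) is nondecreasing in $k$ and the fourth is nonincreasing. Both converge to $a^*(\gamma)$. ∎

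## B Proofs of Results in Section 4

Constants $C$ may change from line to line, but do not depend on the position in the persistent sequence. Let $a_j(m)$ and $v_j(m)$ be the mean and variance of the gross return of a client who has just reported $\gamma_j$ with $m$ periods to go. Write $a(m):=(a_j(m))_j$.

**Proof of Proposition 4.1.**

*Step 1: The path without revisions.* Fix $i$ and $k\le T$. Follow a client who reports $\gamma_i$ with $k$ periods to go and happens to repeat this report at every later interaction. A tilde marks her values with $m\le k$ periods to go. Her later interactions occur when $m$ belongs to

$$I:=\{k-\phi_i,k-2\phi_i,\dots\}\cap[0,k).$$

Note that $\varepsilon_i|I|\le C$, and that $(\tilde a_m,\tilde v_m)=(a_i(m),v_i(m))$ for $m\in I\cup\{k\}$.

In this appendix, $A_m,V_m,F_m,U_m,x_m$ refer to the trading step whose output is $(\tilde a_{m+1},\tilde v_{m+1})$. If $m\notin I$, then $(A_m,V_m)=(\tilde a_m,\tilde v_m)$. If $m\in I$, the law of total variance gives

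$$\begin{aligned}A_m-\tilde a_m&=\sum_{j\ne i}P_{ij}\big(a_j(m)-a_i(m)\big),\\ V_m-\tilde v_m&=\sum_{j\ne i}P_{ij}\big[v_j(m)-v_i(m)+(a_j(m)-a_i(m))^2\big]-(A_m-\tilde a_m)^2.\end{aligned}\tag{B.1}$$

Both differences are $O(\varepsilon_i)$. Since $|\tilde f_{m+1}|\le\rho|F_m|$ for $m\ge1$, we obtain

$$|\tilde f_m|+|F_m|\le C\rho^m+C\varepsilon_i\sum_{l\in I,\ l\le m}\rho^{m-l}\le C(\rho^m+\varepsilon_i).\tag{B.2}$$

The middle expression also shows that $\sum_m|F_m|\le C$.

The bound (B.2) holds for every level, so $v_j(m)=a_j(m)/\gamma_j+O(\rho^m+\eta)$. Substituting this into (B.1) yields

$$U_m-\tilde u_m=\sum_{j\ne i}P_{ij}G_{ij}(a(m))+O\big(\varepsilon_i(\rho^m+\eta)\big),\qquad m\in I.\tag{B.3}$$

*Step 2: An approximate reflection problem.* Fix a large integer $M$ and let $\zeta:=\rho^{M/3}$. What follows holds far enough along the sequence, uniformly in $i$ and $k\geq M$. By Lemma A.1-(b), for $M\le m\le k$,

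$$\tilde u_m=\tilde u_M+Y_m+\tilde\ell_m,\qquad Y_m:=\sum_{l=M}^{m-1}(U_l-\tilde u_l),\qquad\tilde\ell_m:=\sum_{l=M}^{m-1}F_lx_l,$$

and $\tilde\ell$ is nondecreasing. We record three facts.

First, (B.2) gives $|\tilde u_m-\tilde a_m|\le\zeta/2$. In particular, $\tilde u_m\ge-\zeta$.

Second, if $\tilde u_{l+1}>\zeta$, then $\tilde a_{l+1}>\zeta/2$. By (A.1), $A_l\ge\zeta/C$ and $F_lx_l\le CF_l^2/\zeta$. All such steps together contribute at most $C(\rho^M+\eta)/\zeta\le\zeta$ to $\tilde\ell$.

Third, $\tilde u_M$ results from $M$ continuous trading steps, with perturbations of size $O(\eta)$. Hence $\tilde u_M\to u_M^{\gamma_i}$, and Lemma A.3 gives $|\tilde u_M-\alpha_i(M/T)|\le\zeta$.

*Step 3: Comparison with (4.2).* Let

$$\mathcal D:=\max_{M\le m\le k}\Big|Y_m-\int_{M/T}^{m/T}g_i(\alpha(s))\,ds\Big|.$$

We claim that

$$|\tilde u_m-\alpha_i(m/T)|\le2\mathcal D+2\zeta+C/T,\qquad M\le m\le k.\tag{B.4}$$

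For the upper bound on $\tilde u_m$, let $l$ be the last index in $[M,m]$ with $\tilde u_l\le\zeta$, or $l:=M$ if there is none. Then $\tilde u_l\le\alpha_i(l/T)+\zeta$ and $\tilde\ell_m-\tilde\ell_l\le\zeta$. Comparing increments from $l$ to $m$ gives the bound, since $\ell_i$ is nondecreasing.

For the lower bound, let $l:=\lceil s^*T\rceil$, where $s^*$ is the last zero of $\alpha_i$ in $[M/T,m/T]$, or $l:=M$ if there is none. Then $\alpha_i(l/T)\le\tilde u_l+\zeta+C/T$, and $\ell_i$ is constant on $[l/T,m/T]$. Comparing increments gives the bound, since $\tilde\ell$ is nondecreasing.

*Step 4: Conclusion.* Let $\mathcal E(k):=\max_j\max_{M\le l\le k}|a_j(l)-\alpha_j(l/T)|$. The error terms in (B.3) sum to $O(\eta)$. The function $\mathcal E$ is nondecreasing and $\varepsilon_i\le C\phi_i/T$. Replacing $a(l)$ by $\alpha(l/T)$ in $Y_m$ therefore costs at most

$$C\varepsilon_i\sum_{l\in I,\ l\ge M}\mathcal E(l)\le\frac CT\sum_{l=M}^{k-1}\mathcal E(l).$$

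After this replacement, the terms with $q_{ij}=0$ contribute $O(TP_{ij}/\phi_i)=o(1)$. If $q_{ij}>0$, then $\phi_i/T\to0$, and the terms with index $j$ form a Riemann sum for the integral of $q_{ij}G_{ij}(\alpha)$, up to $o(1)$. Thus

$$\mathcal D\le o(1)+\frac CT\sum_{l=M}^{k-1}\mathcal E(l).$$

Take $m=k$ in (B.4) and apply Gronwall's inequality. This gives $\mathcal E(T)\le C\zeta+o(1)$, with $C$ independent of $M$. Using (B.4) once more,

$$\max_i\max_{M\le m\le k\le T}|\tilde a_m-\alpha_i(m/T)|\le C\rho^{M/3}+o(1).\tag{B.5}$$

Since $M$ is arbitrary, the mean converges. The other two limits follow from (B.2). ∎

**Proof of Proposition 4.2-(a).** Write $\gamma=\gamma_i$ and consider the path above, for any $k\le T$. We have $A_m\ge1/C$ for all $m$. For $m\ge M$ this follows from (B.5) with a fixed large $M$, and for $m<M$ it follows by continuity.

Each of $f$, $a-A$ and $x$ equals $F$ times a function of $(A,V)$ that is bounded and Lipschitz on $[1/C,C]\times[0,C]$. Let $d_m:=|\tilde a_m-a_m^\gamma|$ and $e_m:=|\tilde f_m-f_m^\gamma|$. Both vanish for $m\le1$. Since $f_m^\gamma=O(\rho^m)$, for $m\ge1$ we have

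$$\begin{aligned}e_{m+1}&\le\rho e_m+C\varepsilon_i+C\rho^m(d_m+e_m),\\ d_{m+1}&\le d_m+Ce_m+C\varepsilon_i+C\rho^m(d_m+e_m).\end{aligned}$$

Take $C_0\ge\max\{1,C/(1-\rho)\}$ and put $z_m:=d_m+C_0e_m$. Then $z_{m+1}\le(1+C\rho^m)z_m+C\varepsilon_i$, so $z_m\le Cm\varepsilon_i$. The first inequality now gives $e_m\le C\varepsilon_i$. Finally,

$$|x_m-\mu\pi^\gamma_{m+1}|\le C(e_m+\varepsilon_i+\rho^mz_m)\le C\varepsilon_i.\qquad∎$$

**Proof of Proposition 4.2-(b).** Since $\alpha_i(1)=0$ and $g_i(\alpha(1))<0$, there is a $j$ with $q_{ij}>0$ and $\alpha_j(1)>0$. Hence $\phi_i/T\to0$, $P_{ij}\ge\varepsilon_i/C$, and $\varepsilon_i\ge\phi_i/(CT)$. In particular, $\rho^{sT}=o(\varepsilon_i)$ for each $s>0$.

Take $k=T$ and $I_0:=I\cap[s_0T,T)$. Then $|I_0|\ge1/(C\varepsilon_i)$. By (B.2), (B.3) and (B.5), there is a $\beta>0$ such that, uniformly in $l\in I_0$,

$$\tilde a_l=o(1),\qquad \tilde u_l=o(1),\qquad U_l-\tilde u_l\le-\beta\varepsilon_i.\tag{B.6}$$

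*Upper bound.* Let $l\in I_0$ and $l\le m<l+\phi_i$. Then $|F_m|\le C\varepsilon_i\rho^{m-l}$. By (A.1), there is a constant $C_1$ such that

$$A_m\ge\tilde u_l-C_1\varepsilon_i,\qquad\sum_{m=l}^{l+\phi_i-1}F_mx_m\le C_1\varepsilon_i.$$

If $\tilde u_l\ge C_2\varepsilon_i$ with $C_2>C_1$, the same sum is at most $C\varepsilon_i/(C_2-C_1)$. Choose $C_2$ so that this is at most $\beta\varepsilon_i/2$. Then

$$\tilde u_{l+\phi_i}\le\begin{cases}\tilde u_l-\beta\varepsilon_i/2,&\tilde u_l\ge C_2\varepsilon_i,\\ (C_1+C_2)\varepsilon_i,&\text{otherwise.}\end{cases}$$

The first case cannot hold for all $l\in I_0$. If it did, $\tilde u$ would fall by at least a fixed positive amount, contrary to (B.6). Once the second case occurs, $\tilde u\le(C_1+C_2)\varepsilon_i$ at that point and at all larger points of $I_0\cup\{T\}$. By (B.2), $\tilde a_{T-\phi_i}$ and $\tilde a_T$ are $O(\varepsilon_i)$.

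*Lower bound.* From now on let $l:=T-\phi_i$. We have $A_l\ge P_{ij}a_j(l)\ge\varepsilon_i/C$, and $F_l/A_l\ge-C$ by Lemma A.2. The remaining $\phi_i$ steps are trading steps with no interaction between them. Along them $ae^\psi$ does not decrease, and $\psi\le1$. Hence $\tilde a_T\ge e^{-C-1}A_l$. The bounds on $\mathbb E[X_T^2]$ follow from Lemma A.2.

*The short position.* For $m\in I_0$, (B.1) and (B.6) give

$$F_m-\tilde f_m=(U_m-\tilde u_m)-(A_m-\tilde a_m)\le-\beta\varepsilon_i+\varepsilon_i\tilde a_m\le-\beta\varepsilon_i/2.$$

So the positive part of $\tilde f_m$ contracts by a factor of at most $\rho$ at every step beyond $s_0T$. It is therefore $o(\varepsilon_i)$ at $m=l$, and $F_l\le-\beta\varepsilon_i/4$. Also, $B_l\le CA_l\le C\varepsilon_i$. By (3.2), $x_l\le-1/C$. This is the decision made at date $\phi_i-1$. ∎

## C Proofs of Results in Sections 5 and 6

**Proof of Proposition 5.1-(a).** Let $\delta:=1/(2\gamma_Ha_L)$ and $c:=\kappa/(2\gamma_L)$. The condition $\Theta\le1$ reads $h\le1+\delta/2$. We have $\delta\le1/(2e)$, so $h<1.1$. Since $c\le0.1$, we also have $c/\delta=\kappa ha_L\le0.22\,e^{1.1}<2/3$. Therefore

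$$c\le\tfrac23\delta\le\log(1+\delta)\le-\log(1-\delta),\qquad h(1-\delta)\le1,\qquad(1-\delta)a_L>1.\tag{C.1}$$

For a given $k$, write $a^0,v^0,\psi^0$ for the values of the constant client at level $\gamma_L$ with $k$ periods to go. For a pair $(a,v)$ with $a>0$ and $v\ge0$, put $\psi:=1-\gamma_Hv/a$. Let $\mathcal R_k$ be the set of pairs such that

$$\max\{1,(1-\delta)a^0\}\le a\le(1+\delta)a^0,\tag{i}$$

$$ae^\psi\ge(1-\delta)a_L,\tag{ii}$$

$$ae^{(1+c)\psi^+}\le e^{1+c}.\tag{iii}$$

We show by induction that the mean and variance of the gross return of a client who has not yet revised, with $k$ periods to go, form a pair in $\mathcal R_k$. Condition (i) at $k=T$ is the assertion. For $k=0$ the pair is $(1,0)$, which lies in $\mathcal R_0$ by (A.2) and (C.1).

*Step 1: A possible revision preserves $\mathcal R_k$.* Let $(a,v)\in\mathcal R_k$, and let $p\in[0,1]$ be the conditional probability that the revision is reported with $k$ periods to go. The inputs of the next trading step are

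$$A(p)=(1-p)a+pa^0,\qquad V(p)=(1-p)v+pv^0+p(1-p)(a-a^0)^2.$$

Condition (i) is clearly preserved.

The left side of (iii) is the perspective of the convex nonincreasing function $v\mapsto\exp((1+c)(1-\gamma_Hv)^+)$. It is thus convex in $(a,v)$ and nonincreasing in $v$. The pair $(a^0,v^0)$ satisfies (iii) by (A.2), because $\gamma_H>\gamma_L$. Hence (iii) is preserved.

Condition (ii) for $(A(p),V(p))$ is equivalent to $\Xi(p)\ge0$, where

$$\Xi(p):=A(p)\Big(1+\log\frac{A(p)}{(1-\delta)a_L}\Big)-\gamma_HV(p).$$

Write $A(p)=(1-d)a^0$, so that $|d|\le\delta$. We have $(1-p)A'(p)=da^0$ and $V(p)+(1-p)V'(p)=v^0+(da^0)^2$. It follows that

$$\frac{\Xi+(1-p)\Xi'}{a^0}=1+\Big(d+\log\frac{1-d}{1-\delta}\Big)-\log\frac{a_L}{a^0}-\gamma_Ha^0d^2-h(1-\psi^0).$$

The function $d+\log(1-d)$ is minimized on $[-\delta,\delta]$ at $d=\delta$, so the term in large parentheses is at least $\delta$. By (A.2) and $0<\psi^0\le1$,

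$$\log\frac{a_L}{a^0}\le(1+c)\psi^0,\qquad\gamma_Ha^0d^2\le\frac\delta2\,\frac{a^0}{a_L}\le\frac\delta2e^{-\psi^0}\le\frac\delta2\Big(1-\frac{\psi^0}2\Big).$$

Together with $h\le1+\delta/2$, these bounds give

$$\frac{\Xi+(1-p)\Xi'}{a^0}\ge\Big(\frac{3\delta}4-c\Big)\psi^0\ge0.$$

So $\Xi(p)/(1-p)$ is nondecreasing on $[0,1)$. Since $\Xi(0)\ge0$, we conclude that $\Xi\ge0$ on $[0,1]$.

*Step 2: Trading maps $\mathcal R_k$ into $\mathcal R_{k+1}$.* Let $(A,V)\in\mathcal R_k$, and let $(a,v)$ now denote the output of the trading step at level $\gamma_H$. Condition (ii) is preserved by Lemma A.1-(c).

Suppose first that $\Psi\le0$. Then $\psi\le0$ and $a\le A$, which gives (iii) and the upper bound in (i). Also, $a\ge ae^\psi\ge(1-\delta)a_L$, which gives the lower bound in (i).

Suppose next that $\Psi>0$. Then $\psi>0$, $a\ge A\ge1$, and $0<x\le\kappa/(\gamma_HA)\le2c$. So (iii) follows from Lemma A.1-(c). To prove the rest of (i), write $x=\chi(\gamma_HA,\Psi)$, where

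$$\chi(S,t):=\frac{\kappa t}{S+(1+\kappa)(1-t)},\qquad S>0,\quad 0\le t\le1.$$

The function $\chi$ is nonincreasing in $S$, while $S\chi$ is nondecreasing in $S$. For $S\ge1$, we have $0\le\partial_t\chi\le\kappa(2+\kappa)<1/2$. Let $S^0:=\gamma_La^0\ge1$ and $x^0:=\chi(S^0,\psi^0)$. Then $a^{\gamma_L}_{k+1}=a^0(1+x^0)$.

For the lower bound, write $A=(1-\delta)a^0e^z$ with $z\ge0$. By (ii) and (A.2), $\Psi\ge\psi^0-z$. Using $h(1-\delta)\le1$, we get

$$Ax\ge(1-\delta)a^0\chi\big(h(1-\delta)S^0,\Psi\big)\ge(1-\delta)a^0\chi(S^0,\Psi)\ge(1-\delta)a^0(x^0-z/2).$$

Hence $a\ge(1-\delta)a^0(e^z+x^0-z/2)\ge(1-\delta)a^{\gamma_L}_{k+1}$.

For the upper bound, write $A=(1+\delta)a^0e^{-z}$. Condition (i) gives $0\le z<1$. By (iii), (C.1) and (A.2),

$$\Psi\le1+c-\log A\le1-\log a^0+z\le\psi^0+z.$$

The same monotonicity properties give $Ax\le(1+\delta)a^0(x^0+z/2)$. Since $e^{-z}\le1-z/2$, we obtain $a\le(1+\delta)a^{\gamma_L}_{k+1}$. ∎

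**Proof of Proposition 5.1-(b).** Here $P_{HL}=1-e^{-\Lambda/N}$ and $P_{LH}=0$. Every sequence of pairs $(N,\phi)$ with $N\to\infty$ is persistent, with $q_{HL}=\Lambda$ and $q_{LH}=0$. Thus $\alpha_L\equiv a_L$, and (4.1) gives

$$g_H(\alpha)=-\Lambda\,Q(a_L-\alpha_H)<0.$$

So $\alpha_H$ decreases from $a_H$, reaches zero at time $\Lambda^*/\Lambda$, and stays there. If $\Lambda<\Lambda^*$, Proposition 4.1 gives the stated limit. If $\Lambda>\Lambda^*$, then $\gamma_H$ is ruined, and Proposition 4.2-(b) applies with $\varepsilon_H\sim\Lambda/N$. The constant can be chosen uniformly in $\phi$, since otherwise some sequence with $N\to\infty$ would violate that proposition. ∎

**Proof of Corollary 5.2.** By (3.3), $\Theta=4a_Lh(\gamma_H-\gamma_L)>4e(\gamma_H-\gamma_L)$. If $\gamma_H-\gamma_L=d$ is fixed and $\gamma_L\to\infty$, then $\Theta\to4ed$. ∎

**Proof of Proposition 5.3.** In (a), the rates are those in the proof of Proposition 5.1-(b). The claims follow from Proposition 4.2, since the constant client's allocation is positive.

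For (b), let $\Phi$ be the standard normal distribution function, and write $\varepsilon_H=\Phi(-y)$. An immediate report at date one gives $\gamma_L$ with probability $p=\Phi(-\sqrt2\,y)$. Since $\log p\sim2\log\varepsilon_H$, we have $p\to0$ and $p\ge T^{-3}$ for large $T$. The allocation after such a report is $O(\varepsilon_L+\rho^T)=O(T^{-4})$, by Proposition 4.2-(a) and Lemma A.3. The current allocation is at most $-1/C$, by Proposition 4.2-(b). Hence the regret is at least $T/C$, where a zero denominator is read as infinite regret.

For (c), we have $q_{HL}=q_{LH}=\Lambda$. Let $R:=\alpha_H/\alpha_L$. By (3.3), $R(0)\le e^{1/2}<2$. As long as $0\le R\le2$, we have $\alpha_L'\ge-C\alpha_L$, so $\alpha_L$ stays positive. As long as $0<R\le2$,

$$\frac{R'}\Lambda=2-h-\Big(2-\frac1h\Big)R^2-\gamma_L\alpha_L(1-R)^2(h-R)\le2-h.$$

Therefore $\alpha_H$ reaches zero before time $2/(\Lambda(h-2))<1$. From then on, (4.2) is solved by $\alpha_H=0$ and $\alpha_L'=-\Lambda(\alpha_L+\gamma_L\alpha_L^2)$. Along this solution $g_H=\Lambda\alpha_L(2-h-\gamma_H\alpha_L)<0$. ∎

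**Proof of Proposition 6.1.** Apply Proposition 4.1 with $\phi\equiv1$ and $P_{ij}=sq_{ij}/T$. Together with Lemma A.2, it shows that $\alpha_i(s)\le C$, uniformly in $s$ and $q$. Put

$$z_i:=\alpha_i+1/\gamma_i,\qquad W_i:=\alpha_i/z_i.$$

Then $W_i$ is bounded away from one, $z_i=1/(\gamma_i(1-W_i))$, and $dW_i/d\alpha_i=1/(\gamma_iz_i^2)$. From (4.1) we get $G_{ij}/\gamma_i=2\alpha_jz_i-\alpha_jz_j-\alpha_iz_i$. Hence

$$\frac{G_{ij}}{\gamma_iz_i^2}=W_j-W_i-W_j\Big(1-\frac{z_j}{z_i}\Big)^2.$$

For (a), let $\lambda$ be the stationary distribution of $q$. Since $W_i\,d\ell_i=0$, stationarity gives, almost everywhere,

$$\frac d{ds}\sum_i\lambda_iW_i^2=-\sum_{i\ne j}\lambda_iq_{ij}\Big[(W_i-W_j)^2+2W_iW_j\Big(1-\frac{z_j}{z_i}\Big)^2\Big].\tag{C.2}$$

Each bracket is at least $(W_i^2+W_j^2)/C$. To see this, fix a small $\tau>0$. If $|W_i-W_j|\ge\tau\max\{W_i,W_j\}$, the first term suffices. Otherwise $W_i$ and $W_j$ are comparable and $z_j/z_i=\gamma_i/\gamma_j+O(\tau)$ is bounded away from one, so the second term suffices. Gronwall's inequality now proves (a).

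For (b), take $q_{23}=q_{32}=1$ and $q_{21}=\beta>0$, with all other rates zero. Then $\alpha_1\equiv a^*(\gamma_1)\ge e$. At $\alpha_2=0$,

$$G_{21}=\alpha_1\Big(2-\frac{\gamma_2}{\gamma_1}-\gamma_2\alpha_1\Big)<0.$$

Hence there is a $\tau>0$, independent of $\beta$, such that $G_{21}\le-\tau$ whenever $\alpha_2\le\tau$. It follows that $W_2G_{21}\le CW_2^2$ always. The computation in (C.2), applied to levels two and three, gives

$$(W_2^2+W_3^2)'\le\Big(C\beta-\frac1C\Big)(W_2^2+W_3^2),$$

with $C$ independent of $\beta$. For small $\beta$, both $\alpha_2$ and $\alpha_3$ therefore tend to zero. Eventually $g_2\le2\alpha_3-\beta\tau\le-\beta\tau/2$. So $\alpha_2$ reaches zero in finite time and stays there with strictly negative drift. Multiplying all rates by a large constant moves this time into $(0,1)$. ∎
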